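# The discrete Nerlove-Arrow model with fixed and convex costs: Thresholds and Sturmian turnpikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the structure of optimal pulsing in the deterministic, discounted, infinite-horizon Nerlove-Arrow model in discrete time. The payoff is differentiable and strictly concave. Each purchase of capital has a size chosen in an interval and carries a fixed cost plus a convex variable cost. At every positive discount rate it is optimal to buy below a single threshold and not above it. After an initial run, some optimal plan spreads its purchases as evenly as the integers allow, and its capital approaches a periodic or Sturmian turnpike. If the variable cost is strictly convex, every optimal plan does so. If moreover the problem is non-trivial, the frequency of purchases is a complete devil's staircase in the fixed cost, and we give the exact fixed cost above which pulsing replaces even spending. Without convexity of the variable cost, optimal calendars can have positive entropy.

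Keywords: Nerlove-Arrow, dynamic programming, pulsing, fixed cost, turnpike, Sturmian word.

JEL Classification: C61, E22, M37.

## 1 Introduction

In the model of Nerlove and Arrow (1962) a firm buys a depreciating capital, such as goodwill, in order to maximize its discounted profit. Artzrouni and Cassagnard (2010) solve the discrete version for a concave payoff and a constant unit price. Over a long horizon the capital moves to a turnpike, where a constant expenditure holds it. Among the extensions they propose is a limit on each period's expenditure.

Many advertisers do not spend evenly but alternate between bursts and silence. When such "pulsing" is optimal, and what form it should take, has been debated since Sasieni (1971); see Mahajan and Muller (1986), Feinberg (1992) and Freimer and Horsky (2012). One leading explanation is that the first part of each expenditure is wasted. Hahn and Hyun (1991) show that fixed and pulsing costs can make pulsing optimal. Dubé, Hitsch and Manchanda (2005) estimate a minimum effective level of advertising and obtain pulses numerically. Fixed and convex costs are also combined in numerical models of lumpy investment (Cooper and Haltiwanger, 2006).

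The exact results known to us concern two extreme cases. In the first, the variable cost is linear and purchases are unlimited, which leads to $(s,S)$ policies (Scarf, 1960; Roys, 2014). This theory is fragile. With a cap on purchases and random demand, the states at which one buys need not form an interval (Rossi, Chen and Tarim, 2024).

In the second case the only decision is whether to act. Evenly spread ("balanced" or "Sturmian") calendars are then known to optimize various long-run averages (Hajek, 1985; Jenkinson, 2009; Bousch, 2015). The closest discounted result is that of Dance and Silander (2019), who prove threshold optimality for costly observations of a Kalman filter. They use a verification theorem for two-action problems due to Niño-Mora (2020; see also Niño-Mora, 2026).

Here the firm chooses both the dates and the sizes of its pulses, and the variable cost is any convex function on an interval. For Nerlove-Arrow dynamics this covers both extreme cases, per-period budgets, minimum buys and diminishing returns to advertising. The difficulty is that the value function is not concave, and that the effect of a pulse now depends on this unknown function. We prove that a threshold policy is nevertheless optimal, and we identify what replaces the turnpike.

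From Niño-Mora we borrow the idea of studying a state at the fixed cost for which it is the threshold. Our inequality (9) plays the part that majorization plays for Dance and Silander. The new ingredients are exchange arguments that control the optimal sizes, and a continuation in the discount factor that replaces induction on the horizon.

Section 2 sets up the model. Section 3 studies thresholds on the supposition that they exist. Section 4 states that they do, and describes the optimal plans. Section 5 gives examples and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Nerlove-Arrow model with a fixed cost

### 2.1 Pulses and rests

Let $\delta\in(0,1)$ be the depreciation rate and $r>0$ the discount rate. We write

$$a=1-\delta,\qquad b=\frac1{1+r},\qquad \rho=ab.$$

In period $t$ the firm inherits the state $x_t$. It either *rests* ($w_t=0$, $u_t=0$) or *pulses* ($w_t=1$). A pulse buys a quantity $u_t\in U$ at the cost $F+c(u_t)$. The capital is $K_t=x_t+u_t$, and the next state is $x_{t+1}=aK_t$. A *plan* is a sequence of such decisions, and the binary word $w=w_0w_1\ldots$ is its *calendar*. The maximized payoff is

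$$W(x_0)\stackrel{\text{def.}}{=}\max\sum_{t\ge0}b^t\big\{\pi(K_t)-w_t\,(F+c(u_t))\big\}.\tag{1}$$

For example, suppose that spending up to $F$ has no effect and that further spending has diminishing returns. Then $c$ is convex. After a shift of the time index, the cost used by Artzrouni and Cassagnard (2010) is the case $F=0$, $c(u)=\beta(1+r)u$, where $\beta$ is the unit price.

### 2.2 Dynamic programming formulation

Put $V(K)=\pi(K)+bW(aK)$. The optimality principle gives $W=\max(Q_0,Q_1)$, where

$$Q_0(x)=V(x),\qquad Q_1(x)=\max_{u\in U}\{V(x+u)-c(u)\}-F.\tag{2}$$

We call a maximizer $u$ in Eq. (2) a *best pulse* at $x$, whether or not pulsing beats resting. We let $\mathcal S(x)$ be the set of the resulting capitals $x+u$, and define

$$S(x)\stackrel{\text{def.}}{=}\max\mathcal S(x),\qquad \Delta(x)\stackrel{\text{def.}}{=}Q_1(x)-Q_0(x).$$

The dependence on $F$ is displayed when needed, as in $\Delta(x;F)$.

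## 3 Assumptions and preliminary results

### 3.1 Assumptions

Except in Section 5.3 we assume the following.

- **(A1)** $\pi$ is continuous and strictly concave on $[0,\infty)$, and differentiable on $(0,\infty)$. We allow $\pi'(0)=+\infty$.
- **(A2)** $U=[u_-,u_+]$ with $0\le u_-\le u_+$ and $0<u_+<\infty$. The function $c$ is continuous and convex on $U$.

We set $c=+\infty$ outside $U$ and write $\partial c$ for its subdifferential. If $U$ is a single point, $c$ counts as strictly convex.

The proofs let $F$ be any real number. The theorems concern $F\in\mathcal F$, where

$$\mathcal F=\mathbb R\ \text{ if }u_->0,\qquad \mathcal F=(-c(0),\infty)\ \text{ if }u_-=0.$$

For these $F$ an optimal plan never contains a pulse of size zero. When stated, we also use a non-triviality condition:

- **(A3)** Either $u_->0$, or $u_-=0$ and $(1-\rho)\,c'(0+)<\pi'(0)$.

We fix an arbitrarily large $X$ with $a(X+u_+)<X$ and take all states in the invariant interval $I=[0,X]$.

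Plans form a compact product space, and their payoff is jointly continuous in the plan, $x$, $F$ and $b\in[0,1)$. Hence the maxima exist, $Q_0$ and $Q_1$ are jointly continuous, and limits of optimal plans (or best pulses) are optimal plans (or best pulses). We refer to this as *closedness*. Any plan can be used from any state, so the oscillation of $V$ on $[0,X/a]$ is bounded independently of $F$. Thus $\Delta>0$ on $I$ for very negative $F$, and $\Delta<0$ on $I$ for large $F$.

A state $x$ is a *tie* if $\Delta(x)=0$. A state $s\in I$ is a *threshold* if

$$\Delta\ge0\text{ on }[0,s),\qquad \Delta\le0\text{ on }(s,X].$$

A threshold is *exact* if it is a tie, which is automatic when $0<s<X$.

### 3.2 Marginal values and postponed pulses

The marginal value of capital along a plan is

$$p_t\stackrel{\text{def.}}{=}\sum_{j\ge0}\rho^j\pi'(K_{t+j})=\pi'(K_t)+\rho\,p_{t+1}.\tag{3}$$

**Proposition 1.**

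1. *If a plan is optimal among those with its calendar, then at each pulse $p_t$ is finite and $p_t\in\partial c(u_t)$.*
2. *$Q_0$ and $Q_1$ are locally Lipschitz on $(0,X)$. Where $Q_i$ is differentiable, $Q_i'(x)=p_0$ for every plan attaining $Q_i(x)$.*
3. *$S$ is non-decreasing. If $c$ is strictly convex and $x<y$, every element of $\mathcal S(x)$ is strictly below every element of $\mathcal S(y)$.*

*Proof.* See Appendix A.1. □

We will compare "pulse $u$, then rest" with "rest, then pulse $av$", each followed by an optimal continuation. For $u\in U$ and $av\in U$ their values are

$$A(x,u)=\pi(x+u)-c(u)-F+bV(a(x+u))\ \le\ Q_1(x),\tag{4}$$

$$B(x,v)=\pi(x)+b\{V(a(x+v))-c(av)-F\}\ \le\ Q_0(x).\tag{5}$$

Equality holds in (4) if $u$ is a best pulse at $x$ and resting is optimal at $a(x+u)$. It holds in (5) if pulsing is optimal at $ax$ and $av$ is a best pulse there.

On the interval $D=\{v: v\in U,\ av\in U\}$ the unknown function $V$ cancels from the difference:

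$$h(x,v)\stackrel{\text{def.}}{=}A(x,v)-B(x,v)=\pi(x+v)-\pi(x)-c(v)+b\,c(av)-(1-b)F.\tag{6}$$

The function $h$ is strictly decreasing in $F$, and in $x$ when $v>0$. Because $U$ is an interval,

$$av\in U,\quad u\in U,\quad v\le u\quad\Longrightarrow\quad v,u\in D.\tag{7}$$

### 3.3 Theoretical results on thresholds

Let $s$ be an exact threshold, and let $\sigma$ be a non-decreasing function on $[0,s]$ with $\sigma(x)\in\mathcal S(x)$. The *$\sigma$-rule* pulses to the capital $\sigma(x)$ when $x\le s$ and rests otherwise. It is optimal.

**Proposition 2.** *Let $s$ be an exact threshold for some real $F$, and put $\bar u=S(s)-s$.*

1. *If $u$ is a best pulse at some state $y\le s$, then $h(s,\cdot)$ is strictly decreasing on $D\cap[u,\infty)$.*
2. *Suppose $aS(s)\ge s$. Then $h(s,\bar u)\ge0$ if $\bar u\in D$. Moreover*
$$\min\mathcal S(as)\ \ge\ aS(s),\tag{8}$$
*with strict inequality if $\bar u>0$.*
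3. *Suppose $0<s<\sigma(s)$. From $s$, let one plan pulse to $\sigma(s)$ and another rest, and let both then follow the $\sigma$-rule. Their respective marginal values $p_0$ and $p_0'$ satisfy*
$$p_0'-p_0\ \ge\ (1-\rho)\{\pi'(s)-\pi'(\sigma(s))\}>0.\tag{9}$$

*Proof.* See Appendix A.2. □

The next two propositions suppose that, at the given discount factor,

$$\text{every real }F\text{ has a threshold.}\tag{T}$$

**Proposition 3.** *Under* (T), *the difference $V(K';F)-V(K;F)$ is non-decreasing in $F$ for $0\le K\le K'\le X/a$. Consequently $A(x,u;F)-B(x,v;F)$ is strictly decreasing in $F$ whenever $u\le v$.*

*Proof.* See Appendix A.3. □

**Proposition 4.** *Under* (T), *each $F\in\mathcal F$ has a unique threshold $s(F)$, and no other state is a tie. The function $s$ is continuous and non-increasing, and it takes each value in $(0,X)$ at most once.*

*Proof.* See Appendix A.4. □

Propositions 2 and 4 show that the threshold structure, if it holds at all, holds strictly. This is why it cannot be lost as $b$ increases from the myopic case $b=0$.

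## 4 Main results

**Theorem 1 (threshold).** *Assume* (A1) *and* (A2), *with any $\delta\in(0,1)$ and $r>0$. For each $F\in\mathcal F$ there is a unique $s(F)\in I$ such that pulsing is strictly better than resting on $[0,s(F))$ and strictly worse on $(s(F),X]$.*

*The function $s$ is continuous and non-increasing, and strictly decreasing where $0<s<X$. The target $S(x;F)$ is non-decreasing in $x$ and in $F$.*

*Proof.* See Appendix A.5. □

The *canonical plan* pulses to $S(x)$ when $\Delta(x)\ge0$ and rests otherwise. It is optimal. We call a plan *regular* if it is canonical, or if it is optimal and $c$ is strictly convex. A *mechanical word* of frequency $\alpha$ is a word

$$w_t=\lfloor (t+1)\alpha+\varphi\rfloor-\lfloor t\alpha+\varphi\rfloor,\tag{10}$$

with $\varphi$ real, or the same expression with ceilings. It is periodic if $\alpha$ is rational, and is called *Sturmian* otherwise.

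**Theorem 2 (calendar and turnpike).** *Assume* (A1), (A2) *and $F\in\mathcal F$. There is a number $\alpha=\alpha(F)\in[0,1]$ such that every regular plan, from every initial state in $I$, has the following properties.*

1. *Let $t_1$ be the first period with $w_{t_1}\ne w_0$, or $t_1=0$ if there is none. Then*
$$|w_t+\dots+w_{t+n-1}-n\alpha|\le1\qquad(t\ge t_1,\ n\ge1).\tag{11}$$
2. *From some period $t_0$ on, the calendar agrees with a mechanical word $(\tilde w_t)_{t\in\mathbb Z}$ of frequency $\alpha$, and*
$$|K_t-\tilde K_t|\le X(1-\delta)^{t-t_0}\qquad(t\ge t_0).$$
*The path $\tilde K$ depends on $F$ and on the initial state only through $\tilde w$. If $\alpha=m/q$ is rational, $\tilde K$ is a $q$-periodic cycle, determined by $m/q$ up to its phase.*

*Proof.* See Appendix A.6. □

For instance, if $\alpha=2/5$ the firm eventually repeats the pattern $10100$, and not $11000$.

**Theorem 3 (staircase).** *Assume* (A1) *and* (A2).

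1. *The frequency $\alpha$ is non-increasing on $\mathcal F$ and tends to $0$ as $F\to\infty$. It is rational outside a set of Hausdorff dimension zero.*
2. *If $c$ is strictly convex and* (A3) *holds, then $\alpha$ is continuous and takes every value in $(0,1)$. Each rational value in $(0,1)$ is taken on an interval of positive length.*

*Proof.* See Appendix A.7. □

Under the hypotheses of part 2, the graph of $\alpha$ is thus a complete devil's staircase. Cycles of every length $q\ge2$ occur. For uncountably many fixed costs, no optimal calendar is eventually periodic.

It remains to say when pulsing starts. Let $K^*$ maximize $\pi(K)-(1-\rho)c(\delta K)/\delta$. This is the classical turnpike, maintained by buying $\delta K^*$ in every period. Let $J_w(x)$ be the best payoff from $x$ with the prescribed calendar $w$ and no fixed cost, which is the value of a concave program. We define

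$$L_n\stackrel{\text{def.}}{=}b^{-n}\{J_{1^\infty}(aK^*)-J_{1^n01^\infty}(aK^*)\},\qquad F^*\stackrel{\text{def.}}{=}\inf_{n\ge0}L_n.\tag{12}$$

Thus $L_n$ is the loss from skipping one period on the turnpike, given $n$ periods to prepare.

**Theorem 4 (even spending or pulsing).** *Assume* (A1)–(A3), *with $c$ strictly convex and $F\in\mathcal F$. If $F\le F^*$, every optimal plan eventually buys in every period, and $K_t\to K^*$. If $F>F^*$, every optimal plan rests with the positive frequency $1-\alpha(F)$.*

*Proof.* See Appendix A.8. □

## 5 Application

### 5.1 Power payoff function

The payoff $\mu K^\lambda$ ($\mu>0$, $0<\lambda<1$) of Artzrouni and Cassagnard (2010) satisfies (A1) and (A3). With a constant unit price, a per-period budget and any $F>0$, Theorems 1, 2 and 3(1) apply. Adding any term $\gamma u^2$ with $\gamma>0$ to the cost, however small, produces the whole staircase of Theorem 3(2).

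### 5.2 Quadratic payoff function

Let $\pi(K)=\mu K-\kappa K^2/2$ and $c(u)=\beta u+\gamma u^2/2$ on $[0,u_+]$, with $\kappa,\gamma>0$ and $\mu>(1-\rho)\beta$. Put

$$u^*=\frac{\delta\,(\mu-(1-\rho)\beta)}{\kappa+(1-\rho)\delta\gamma},\qquad R=\sqrt{\big(\kappa+\gamma(1+a^2b)\big)^2-4\gamma^2a^2b}\ >\kappa .$$

If $u_+\ge u^*R/(R-\kappa)$, then $K^*=u^*/\delta$ and the critical fixed cost is

$$F^*=\frac{\gamma\,(u^*)^2R}{2(R-\kappa)}.\tag{13}$$

To see this, date the skipped period $0$ and write $u_t=u^*+\eta_t$ and $K_t=K^*+k_t$. Then $k_t=ak_{t-1}+\eta_t$ and $\eta_0=-u^*$. The linear terms cancel, so the loss is $\frac12\sum b^t(\kappa k_t^2+\gamma\eta_t^2)$.

In the variables $b^{t/2}\eta_t\in\ell^2(\mathbb Z)$, twice the loss is the quadratic form with Fourier symbol $\gamma+\kappa|1-a\sqrt b\,e^{i\omega}|^{-2}$. The reciprocal symbol has the coefficient $(R-\kappa)/(\gamma R)$ at $t=0$, and $-\kappa\zeta^{|t|}/(\gamma R)$ at $t\ne0$, for some $\zeta\in(0,a\sqrt b)$. The minimum subject only to $\eta_0=-u^*$ is therefore (13). It is attained at

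$$\eta_t=\frac{u^*\kappa}{R-\kappa}\,\zeta^{|t|}b^{-t/2}\qquad(t\ne0).$$

This minimum is a lower bound for every $L_n$. The truncations of the minimizer to $t\ge-n$ are feasible and converge to it, which proves (13).

For example, with $\delta=0.3$, $r=0.25$, $\mu=\kappa=\gamma=u_+=1$ and $\beta=0$, we obtain $u^*\approx0.265$ and $F^*\approx0.069$.

### 5.3 Convex to concave variable cost

The convexity of $c$ cannot be dropped from Theorem 2, whatever the values of $\delta$ and $r$. We choose the value function first, in the manner of Boldrin and Montrucchio (1986).

Take $F=0$ and count a zero purchase as a rest. For $\beta>M>1$ let $c(u)=\beta u-(1-1/M)u^2/2$ on $[0,M]$. Continue $c$ beyond $M$ as a convex function with matching slope. This is the cost of an S-shaped response. Put

$$f(K)=(\beta+1)K-\tfrac12K^2,\qquad g(x)=f(x)+\tfrac M2\big((1-x)^+\big)^2,\qquad \pi(K)=f(K)-b\,g(aK).$$

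Then $\pi$ is $C^1$ with $\pi''\le-(1-a^2b)$ piecewise, so (A1) holds. Also

$$f(x+u)-c(u)\le f(x)+(1-x)u-\frac{u^2}{2M},$$

with equality for $u\le M$. Hence $g$ solves the Bellman equation, and the unique optimal purchase is $M(1-x)^+$. The state follows the map $T(x)=a(x+M(1-x)^+)$.

Given $m\ge1$, choose $M$ so large that $T(a)\ge a^{-m}$, and let $I_j=(a^{1-j},a^{-j})$. The firm pulses on $I_0$, and $T(I_0)$ contains $I_0,\dots,I_m$. For $j\ge1$ it rests on $I_j$, and $T(I_j)=I_{j-1}$. Thus *every* finite word with at most $m$ consecutive rests begins the optimal calendar of some initial state. The number of such words grows exponentially with their length, so the optimal calendars have positive entropy.

## 6 Discussion

A fixed cost destroys the concavity of the Nerlove-Arrow problem, but with a convex variable cost the solution remains orderly. The long-run calendar of a regular plan is described by a frequency and a phase, and the sizes then solve a concave program. Section 5.3 shows that increasing returns at the margin behave quite differently.

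The theorems concern an infinite horizon, but they also constrain long finite plans. Let $c$ be strictly convex and $F\in\mathcal F$. For each $n$ there is an $L$ with the following property. In an optimal finite-horizon plan from $I$, the $n$ decisions starting at any $t$ with $w_t\ne w_{t-1}$ obey (11), provided at least $L$ periods remain. Otherwise a limit of counterexamples, each started at $t-1$, would contradict Theorem 2. We make no claim about the final periods.

We have used throughout that the data are deterministic and stationary and that $\pi$ is concave. Two questions raised by Artzrouni and Cassagnard (2010), non-concave payoffs and a bound on total expenditure, are not addressed here.

## A Appendix

### A.1 Proof of Proposition 1

By concavity $K\pi'(K)$ is bounded on $(0,X/a]$. Changing $u_t$ by $\varepsilon$ changes $K_{t+j}$ by $a^j\varepsilon$, and $K_{t+j}\ge a^jK_t$. If $K_t>0$ we may therefore differentiate the payoff term by term, the $j$-th derivative being dominated by a constant times $b^j/K_t$. The derivative of $\sum_i b^i\pi(K_i)$ is $b^tp_t$. If $K_t=0$, the same holds for the right derivative by monotone convergence. Part 1 is the resulting first-order condition.

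The same computation applies to a change of $x_0>0$, uniformly in the plan. Since $Q_i$ is a maximum over a set of plans that does not depend on $x_0$, part 2 follows.

For part 3 let $x<y$, $K\in\mathcal S(x)$ and $K'\in\mathcal S(y)$, and suppose $K>K'$. The numbers $K'-x$ and $K-y$ lie strictly between $K'-y$ and $K-x$ and have the same sum. Hence

$$c(K'-x)+c(K-y)\le c(K-x)+c(K'-y).$$

Optimality forces equality and $K\in\mathcal S(y)$. This is impossible if $K'=S(y)$, or if $c$ is strictly convex. Finally, if $K=K'$, the marginal value of a common continuation lies in $\partial c(K-x)\cap\partial c(K-y)$. This set is empty when $c$ is strictly convex.

### A.2 Proof of Proposition 2

**Part 1.** Take a plan from $y$ that starts with the pulse $u$ and continues optimally, pulsing only at states $\le s$. We claim that

$$\pi'(s+u)\le(1-\rho)\,p_0.\tag{14}$$

Suppose instead that $P=\pi'(s+u)/(1-\rho)>p_0$. We show by induction that

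$$K_t\le s+u\quad\text{and}\quad P-p_t\ge\rho^{-t}(P-p_0).$$

This holds at $t=0$. If it holds at $t$, then $\pi'(K_t)\ge(1-\rho)P$, and Eq. (3) gives $\rho(P-p_{t+1})\ge P-p_t$. In particular $p_{t+1}<p_0$. By Proposition 1 and the monotonicity of $\partial c$, a pulse at $t+1$ has size at most $u$, so that $K_{t+1}\le s+u$. A rest gives $K_{t+1}\le K_t$. This completes the induction. It yields $p_t\to-\infty$, although $p_t\ge\pi'(X/a)/(1-\rho)$. This proves (14).

Now let $u\le v<v'$ with $v,v'\in D$. Convexity gives $c(av')-c(av)\le a\{c(v')-c(v)\}$ and $c(v')-c(v)\ge p_0(v'-v)$. Therefore

$$h(s,v')-h(s,v)<(v'-v)\{\pi'(s+u)-(1-\rho)p_0\}\le0.$$

**Part 2.** Let $av$ be any best pulse at $as$. Resting is optimal at $aS(s)$ and pulsing is optimal at $as$, so

$$A(s,\bar u)=Q_1(s)=Q_0(s)=B(s,v).$$

By (4) and (5), $h(s,\bar u)\ge0$ if $\bar u\in D$, and $h(s,v)\le0$ if $v\in D$. If $v<\bar u$, both lie in $D$ by (7), and we contradict part 1 applied to the pulse $av$. Hence $v\ge\bar u$, which is (8).

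Suppose $v=\bar u>0$. The plans defining $A$ and $B$ are then both optimal and have the same capital in period 1. Continue both by the $S$-rule, so that they share $p_1$. The second plan gives $p_1\in\partial c(a\bar u)$. The first gives $\pi'(s+\bar u)+\rho p_1\in\partial c(\bar u)$. Monotonicity of $\partial c$ yields $\pi'(s+\bar u)\ge(1-\rho)p_1$. But (14), applied at $as$, gives $(1-\rho)p_1\ge\pi'(s+a\bar u)>\pi'(s+\bar u)$. This is a contradiction.

**An order preserved by the $\sigma$-rule.** Put $\bar K=\sigma(s)$ and suppose $a\bar K\ge s$. By (8),

$$s\le a\bar K\le\sigma(as).\tag{15}$$

We record the number of pulses so far and the capital as a pair $Z=(n,K)$. The $\sigma$-rule acts by

$$\Phi(n,K)=\begin{cases}(n+1,\sigma(aK))&\text{if }aK\le s\\ (n,aK)&\text{otherwise.}\end{cases}$$

We write $Z+j=(n+j,K)$ for $j\in\mathbb Z$. This translation commutes with $\Phi$. We order the pairs totally by

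$$(n,K)\preceq(n',K')\iff n>n',\ \text{ or }\ n=n'\text{ and }K\le K'.$$

We will use two facts.

- **(O1)** Each of the properties $K\ge s$ and $K\le\bar K$ is preserved by $\Phi$.
- **(O2)** Let $Z\preceq Z'$. If $n=n'$, or if $K\le\bar K$ and $K'\ge s$, then $\Phi Z\preceq\Phi Z'$.

Fact (O1) follows from (15) and the monotonicity of $\sigma$. For (O2), if $n=n'$ then either both pairs take the same decision or only $Z$ pulses, and the order is kept. If $n>n'$, the counts can become equal only if $Z$ rests and $Z'$ pulses. The new capitals then satisfy $aK\le a\bar K\le\sigma(as)\le\sigma(aK')$.

In particular $\Phi$ is an order-preserving map of $\mathbb Z\times[s,\bar K]$ into itself.

**Part 3.** Let $K_t$ and $K_t'$ be the capitals of the two plans, so that $K_0=\bar K$ and $K_0'=s$. If $a\bar K<s$, both plans pulse in every period $t\ge1$. Then $K_t'\le K_t$ for all $t$, and (9) is immediate.

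Suppose $a\bar K\ge s$. Put

$$Z_t=(n_t,K_t)=\Phi^t(1,\bar K),\qquad Z'_t=(n'_t,K'_t)=\Phi^t(0,s).$$

The inequalities $Z'_t+1\preceq Z_t\preceq Z'_t$ hold at $t=0$, hence for all $t$. Fix $\theta\in(s,\bar K]$. The function $\ell(n,K)=n+\mathbf 1\{K<\theta\}$ is non-increasing for $\preceq$. Therefore

$$d_t=n_t-n'_t\quad\text{and}\quad e_t=\ell(Z_t)-\ell(Z'_t)$$

belong to $\{0,1\}$, and

$$\mathbf 1\{K'_t<\theta\}-\mathbf 1\{K_t<\theta\}=d_t-e_t.\tag{16}$$

We claim that $e_t=e_{t+k}=1$ with $k\ge0$ implies $d_k=1$. Let $j=\ell(Z_{t+k})-\ell(Z_t)$. Then $\ell(Z_{t+k}-j)>\ell(Z'_t)$ and $\ell(Z'_{t+k}-j)<\ell(Z_t)$, so

$$Z_{t+k}-j\prec Z'_t,\qquad Z_t\prec Z'_{t+k}-j.$$

The order is total and preserved by $\Phi^t$, so these strict inequalities already held $t$ periods earlier:

$$Z_k-j\prec(0,s),\qquad (1,\bar K)\prec Z'_k-j.$$

All capitals lie in $[s,\bar K]$. Hence $n_k-j\ge1$ and $n'_k-j\le0$, which proves the claim.

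Consequently, if $e$ equals 1 at times $\tau_1<\dots<\tau_m\le n$, then $d$ equals 1 at the $m$ distinct times $\tau_i-\tau_1\le n$. All partial sums of $d_t-e_t$ are thus non-negative, and the first is $d_0-e_0=1$. Summation by parts gives

$$\sum_{t\ge0}\rho^t(d_t-e_t)\ge1-\rho.$$

We substitute Eq. (16) and integrate over $\theta\in(s,\bar K]$ against the positive measure $-d\pi'(\theta)$. The result is (9).

### A.3 Proof of Proposition 3

Let $N(w)=\sum_t b^tw_t$. Fix $F$ and states $y<y'$. We first find optimal calendars $w$ from $y$ and $w'$ from $y'$ with $N(w)\ge N(w')$.

Let $s$ be a threshold. If it is not exact, then $\Delta\le0$ on $I$ or $\Delta\ge0$ on $I$, and one constant calendar serves for both states. If it is exact we use the $S$-rule and distinguish two cases.

- If $aS(s)<s$, the plan from $y$ starts pulsing no later than the other and never stops.
- If $aS(s)\ge s$, we start from $(0,y/a)\preceq(0,y'/a)$. The counts agree until the first period in which the decisions differ. In that period the lower plan pulses and the upper one rests, so that $K\le S(s)$ and $K'\ge s$. By (O1) and (O2) the order then holds forever.

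In both cases the cumulative number of pulses from $y$ is never below that from $y'$. Summation by parts gives $N(w)\ge N(w')$.

The function $W(y;\cdot)$ is convex and Lipschitz. Where it is differentiable, its derivative is $-N(w)$ for any optimal calendar $w$. Hence $W(y';F)-W(y;F)$ is non-decreasing in $F$, and the same follows for $V$. Finally, the part of $A(x,u)-B(x,v)$ that depends on $F$ is

$$-(1-b)F-b\{V(a(x+v))-V(a(x+u))\},$$

which is strictly decreasing when $u\le v$.

### A.4 Proof of Proposition 4

Lowering the fixed cost benefits a plan that never rests more than any other plan. Therefore

$$\text{if a plan without rests is optimal from }x\text{ at }F,\text{ then }\Delta(x;F')>0\text{ for all }F'<F.\tag{17}$$

**Step 1: uniqueness.** Suppose that $F\in\mathcal F$ has thresholds $s_1<s_2$. Then $Q_0=Q_1$ on $[s_1,s_2]$, and each point of this interval is an exact threshold. Choose an interior point $s$ at which these functions are differentiable. Since $F\in\mathcal F$, we have $S(s)>s$. Proposition 1(2) gives $p_0=p'_0$, contradicting (9). So $s(F)$ is unique. It is continuous, because limits of thresholds are thresholds.

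**Step 2: a comparison.** *Let $F\in\mathcal F$, $F'<F$ and $x\ge s(F)$. If $x$ is an exact threshold at $F'$, then it is not a tie at $F$.*

Suppose that it is, and let $u=S(x;F)-x>0$. If $a(x+u)\le s(F)$, the monotonicity of $S$ shows that pulsing forever is optimal from $x$ at $F$. By (17), $x$ is then not a tie at $F'$. So $a(x+u)>s(F)$, and resting is optimal there.

Let $av$ be a best pulse at $ax$ for the cost $F'$. Since $x$ is a tie at both costs,

$$A(x,u;F)=W(x;F)\ge B(x,v;F),\qquad A(x,u;F')\le W(x;F')=B(x,v;F').$$

Proposition 3 forces $v<u$, so $v,u\in D$ by (7). The two equalities then give

$$h(x,v;F')\le0\le h(x,u;F)<h(x,u;F').$$

This contradicts Proposition 2(1) at $F'$, applied to the pulse $av$.

**Step 3: no tie above the threshold.** Let $x>s(F)$. Let $F'$ be the supremum of the real costs $G\le F$ that have a threshold in $[x,X]$. This set of costs is non-empty and closed, so $F'<F$ and $F'$ has a threshold in $[x,X]$. Letting $G$ decrease to $F'$ shows that $F'$ also has a threshold in $[0,x]$, and that $\Delta(x;F')\le0$. Hence $x$ is a threshold at $F'$. Since $x>0$, continuity gives $\Delta(x;F')\ge0$, so it is exact. By Step 2, $x$ is not a tie at $F$.

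Step 2 also shows that $s$ takes each value in $(0,X)$ at most once. Being continuous and zero for large $F$, it is non-increasing.

**Step 4: no tie below the threshold.** Suppose that $x<s(F)$ is a tie at $F$. Let $av$ be a best pulse at $ax$ for the cost $F$. Pulsing is optimal at $ax$, so $v>0$ and

$$B(x,v;F)=W(x;F).\tag{18}$$

Let $F'>F$ be the first cost at which $s(F')=x$. For $G\in[F,F']$, pulsing is optimal on all of $[0,s(G)]$, an interval containing $x$. (At $G=F'$ with $x=0$, this follows by continuity in $G$.)

If $G>F$ and $aS(s(G);G)\le s(G)$, then pulsing forever is optimal from $x$ at $G$, and (17) contradicts the tie at $F$. So for $G\in(F,F']$ we have $aS(s(G);G)>s(G)$. This implies $s(G)<X$, so $s(G)$ is exact. Letting $G$ decrease to $F$ and using closedness, we see that Proposition 2(2) applies at every $G\in[F,F']$.

Write $\bar u(G)=S(s(G);G)-s(G)$, and consider the following subsets of $[F,F']$:

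$$E_1=\{G:\bar u(G)\ge v\},\qquad E_2=\{G:\text{at cost }G,\text{ some state }y\le s(G)\text{ has a best pulse}\le v\}.$$

They are closed, they cover $[F,F']$, and $F\in E_2$.

We also have $F'\in E_1$. Indeed $A(x,\bar u(F');F')=W(x;F')\ge B(x,v;F')$. If $\bar u(F')\le v$, Proposition 3 would give $A(x,\bar u(F');F)>B(x,v;F)$, contrary to (18).

By connectedness there is a cost $G\in E_1\cap E_2$. By (7), both $v$ and $\bar u(G)$ lie in $D$. Parts 1 and 2 of Proposition 2 give

$$h(s(G),v;G)\ \ge\ h(s(G),\bar u(G);G)\ \ge\ 0.$$

On the other hand (18) gives $h(x,v;F)\le0$. We have $s(G)\ge x$ and $G\ge F$, and at least one of these inequalities is strict. Hence $h(s(G),v;G)<0$, a contradiction.

### A.5 Proof of Theorem 1

It suffices to prove (T) for every $b\in(0,1)$. Proposition 4 then gives the statements about $s$. Proposition 1 gives the monotonicity of $S$ in $x$. By Proposition 3 the maximand in Eq. (2) has increasing differences in $(u,F)$, so its largest maximizer is non-decreasing in $F$.

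**Smooth data.** Assume first that $\pi'(0)<\infty$ and $0<u_-<u_+$. Assume also that $c$ is strictly convex, differentiable inside $U$, and has infinite slopes at both ends. Then $\partial c(u)$ never has more than one element, and $p_0$ is jointly continuous in the plan, $x$ and $b$.

Let $\mathcal B$ be the set of $b\in[0,1)$ with the following property:

> For every real $F$ and every tie $x$, each optimal plan from $x$ that starts with a pulse has a strictly smaller $p_0$ than each optimal plan from $x$ that starts with a rest.

We will show that $\mathcal B=[0,1)$. We have $0\in\mathcal B$, since $\pi'(x+u)<\pi'(x)$ for $u\in U$.

*Every $b\in\mathcal B$ satisfies* (T). By Danskin's (1966) theorem, the right and left derivatives of $Q_i$ are the largest and the smallest $p_0$ among the plans attaining $Q_i$. So the one-sided derivatives of $\Delta$ are negative at every tie. The continuous function $\Delta$ therefore has at most one zero, at which it passes from positive to negative. A threshold exists in all cases.

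*$\mathcal B$ is open in $[0,1)$.* Let $b_k\to b<1$ with $b_k\notin\mathcal B$. For each $k$ choose a fixed cost, a tie and two optimal plans violating the property. The fixed costs are bounded, because they admit ties and the oscillation of $V$ is bounded along the sequence. By compactness and closedness, a subsequence converges to a violation at $b$.

*$\mathcal B$ is closed in $[0,1)$.* Let $b\in(0,1)$ be a limit of points of $\mathcal B$. Limits of thresholds are thresholds, so (T) holds at $b$. By Proposition 4, any tie is the threshold $s=s(F)$, and optimal plans pulse below $s$ and rest above it. Take two optimal plans from this tie, the first starting with a pulse and the second with a rest. We must show that $p_0<p_0'$.

Suppose $s>0$. Call a state *ambiguous* if two optimal plans from it have different values of $p_0$. The state $s$ is ambiguous by (9). So is any $y<s$ with two best pulses, because $c'$ is injective.

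After a pulse, an optimal plan never visits an ambiguous state. Otherwise the two continuations would give two different marginal values at the date $t$ of that pulse, both belonging to $\partial c(u_t)$.

The first plan pulses to some $K_0\in\mathcal S(s)$ in period 0. The second pulses to some $K_1'\in\mathcal S(as)$ in period 1. Choose a selection $\sigma$ of $\mathcal S$ with $\sigma(s)=K_0$ and $\sigma(as)=K_1'$. It is increasing by Proposition 1(3). After these pulses both plans avoid ambiguous states, so both follow the $\sigma$-rule. Inequality (9) gives $p_0<p_0'$.

Suppose $s=0$. Resting is then optimal at all positive states, so $V(K)=\sum_t b^t\pi(a^tK)$ for $K>0$. This is strictly concave, so the first plan is unique. The second plan is the first one delayed by $j$ periods, with $1\le j\le\infty$. Hence

$$p_0'=(1-\rho^j)\frac{\pi'(0)}{1-\rho}+\rho^jp_0>p_0.$$

Thus $b\in\mathcal B$. Since $[0,1)$ is connected, $\mathcal B=[0,1)$.

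**General data.** Let $\pi_k(K)=\pi(K+1/k)$ and $U_k=[l_k,r_k]=[u_-+1/k,\ u_++2/k]$. Compose $c$ with the non-decreasing affine map of $U_k$ onto $U$. Approximate the result within $1/k$ by a Bernstein polynomial, which is convex, and subtract $k^{-1}\sqrt{(u-l_k)(r_k-u)}$.

For large $k$ this gives smooth data on the same interval $I$. Corresponding pulses and their costs differ by $o(1)$ uniformly. So for each $F$ the functions $Q_0$ and $Q_1$ converge uniformly on $I$ to those of the original problem. A limit point of the thresholds is a threshold, which proves (T).

### A.6 Proof of Theorem 2

**Part 1.** Write $s=s(F)$ and $I^*=[as,aS(s)]$. Let $\nu_n^-$ and $\nu_n^+$ be the smallest and largest numbers of pulses in the first $n$ periods, among regular plans starting in $I^*$. Along with (11) we prove that

$$\nu_n^-\le n\alpha\le\nu_n^+\le\nu_n^-+1.\tag{19}$$

*Case $s=0$.* An optimal plan has at most one pulse, and some regular plan from $I^*$ has none. Both claims hold with $\alpha=0$.

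*Case $aS(s)<s$.* An optimal plan rests for finitely many periods and then pulses forever. From $I^*$ it never rests. Both claims hold with $\alpha=1$.

*Case $0<s\le aS(s)$.* Here $s<X$, so $s$ is exact, and (8) is strict. As in (O1), no optimal plan leaves $I^*$.

Take two regular plans from $x,x'\in I^*$, and start from the pairs $(1,x/a)\prec(0,x'/a)$. For canonical plans the order $\preceq$ persists by (O2). If $c$ is strictly convex, the strict order $\prec$ persists under arbitrary optimal decisions. Indeed, when the counts are equal, the lower plan cannot rest while the upper one pulses, and two pulses keep the strict order by Proposition 1(3). When unequal counts become equal, the strict form of (8) applies.

So the second plan never has more than one pulse in excess of the first, that is, $\nu_n^+\le\nu_n^-+1$. By the invariance of $I^*$, the sequence $\nu^+$ is subadditive and $\nu^-$ is superadditive. The common limit $\alpha$ of $\nu_n^\pm/n$ satisfies (19). Hence (11) holds from the moment a regular plan enters $I^*$.

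Now consider any initial state. A pulse that follows a rest takes place in $[as,s]$. A rest that follows a pulse takes place in $[s,aS(s)]$. In both cases $x_{t_1}\in I^*$.

Resting forever is impossible since $s>0$. There remains a plan that pulses forever. If it enters $I^*$ then $\alpha=1$ and (11) holds. If it does not, then $K_t<s$ for all $t$, so $p_t>\pi'(s)/(1-\rho)$. The canonical plan from $s$ has all its capitals $\ge s$, so its marginal value is at most $\pi'(s)/(1-\rho)$. Monotonicity of $\partial c$ gives $u_t\ge S(s)-s\ge s(1-a)/a$ for all $t$. Then $\liminf K_t\ge s/a$, a contradiction.

**Part 2.** A word is *balanced* if any two of its factors (blocks) of equal length contain numbers of ones differing by at most 1. We use three classical facts (Morse and Hedlund, 1940; Mignosi, 1991; see Lothaire, 2002, Chapter 2).

- **(W1)** An infinite balanced word of frequency $\alpha$ eventually agrees with a mechanical word of frequency $\alpha$.
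- **(W2)** Infinite balanced words with the same irrational frequency have the same factors. Mechanical words are balanced.
- **(W3)** There are $O(n^3)$ balanced words of length $n$.

The proof of part 1 shows that the calendar is eventually balanced, so (W1) provides $\tilde w$ and $t_0$.

For a prescribed calendar the problem is strictly concave in the capitals, and has a unique solution. At a pulse, $u$ maximizes $f(x+u)-c(u)$ for a strictly concave $f$. The maximizer is non-increasing in $x$ by the concavity of $f$, and $x+u$ is non-decreasing by the argument of A.1. The solutions from two states $x$ and $x'$ therefore satisfy

$$|K_t-K'_t|\le a^t|x-x'|.\tag{20}$$

Solve the problem with calendar $\tilde w$ starting at date $-n$, from any state in $I$. By (20) the capital at date $t$ converges as $n\to\infty$ to a limit $\tilde K_t$, independent of the starting states. Tails of solutions are solutions, so (20) also gives the stated bound. The construction commutes with time shifts. Finally, the mechanical words of frequency $m/q$ are the shifts of a single $q$-periodic word.

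### A.7 Proof of Theorem 3

**Monotonicity.** It suffices to show, for each $F\in\mathcal F$, that $\alpha(F_1)\ge\alpha(F_2)$ whenever $F_1\le F\le F_2$ are close enough to $F$. If $s(F)=0$ then $\alpha(F_2)=0$. If $aS(s)<s$ at $F$, the same holds nearby by closedness, and $\alpha=1$ there.

Otherwise write $s_i$ and $S_i$ for the threshold and the target at $F_i$. Theorem 1 gives $s_2\le s_1$ and $S_1\le S_2$. The strict form of (8) at $F$ and closedness give

$$S_2(as_2)>\max\{aS_1(s_1),\ s_2\}.$$

Run the two canonical plans from the same state. Until their decisions differ, the first has the smaller capital, and at the first difference only the first pulses. From then on the first capital stays $\le S_1(s_1)$ and the second stays $\ge s_2$. Whenever the counts become equal again, the first capital is at most $aS_1(s_1)$ and the second is at least $S_2(as_2)$, so the order of the capitals is restored. Thus the first plan never has fewer pulses, and $\alpha(F_1)\ge\alpha(F_2)$.

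If $\alpha>0$, then by (19) a regular plan from $I^*$ pulses at some date $t\le2/\alpha$. Comparison with resting forever bounds $Fb^{2/\alpha}$ from above, independently of $F$. Hence $\alpha\to0$ as $F\to\infty$.

**An estimate.** Fix $s_0>0$. Let $\hat\pi\le\pi$ be obtained by replacing $\pi$ on $[0,s_0]$ by its chord, and define $\hat J_w$ accordingly. The function $\hat\pi$ is concave and Lipschitz on $[0,X/a]$. An optimal plan whose capitals are all $\ge s_0$ remains optimal for $\hat\pi$. Below, $C$ denotes constants that do not depend on $n$ or on the calendars, nor on $F$ within a bounded set.

If $w$ and $w'$ agree in their first $n$ letters, then on $I$

$$|\hat J_w-\hat J_{w'}|\le Cb^n,\qquad \hat J_w-\hat J_{w'}\ \text{ is }\ C\rho^n\text{-Lipschitz}.\tag{21}$$

The first bound is clear, and so is the second for $n=0$. For the induction we use

$$\hat J_{0w}(x)=\hat\pi(x)+b\hat J_w(ax),\qquad \hat J_{1w}=\mathcal M\hat J_{0w},\qquad \mathcal Mf(x)=\max_{u\in U}\{f(x+u)-c(u)\}.$$

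The first operation multiplies the Lipschitz constant of a difference by $\rho$. It remains to check that $\mathcal M$ does not increase it.

Let $f_1,f_2$ be concave with $f_1-f_2$ $\varepsilon$-Lipschitz, and let $y=x+z$ with $z>0$. By symmetry it suffices to show that

$$\mathcal Mf_1(y)+\mathcal Mf_2(x)\le\mathcal Mf_1(x)+\mathcal Mf_2(y)+\varepsilon z.$$

Let $u_1$ and $u_2$ attain the two maxima on the left. In the two maxima on the right we use the following pulses.

- If $u_2\le u_1$, we use $(u_1,u_2)$ and the concavity of $f_1$.
- If $0<u_2-u_1\le z$, we use $(u_2,u_1)$, noting that $|(y+u_1)-(x+u_2)|\le z$.
- If $u_2-u_1>z$, we use $(u_1+z,u_2-z)$ and the convexity of $c$.

The inequality follows in each case, which proves (21).

**Dimension zero.** If $\alpha(F)$ is irrational, we are in the third case of A.6. Taking a countable union, it suffices to treat such $F$ in a bounded set on which $s(F)\ge s_0$. A canonical plan from $I^*$ then has a balanced calendar and capitals $\ge s_0$.

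For $\varphi=0$, the floor and ceiling versions of (10) differ only at $t=-1,0$, where they read $10$ and $01$. By (W2), for each $n$ there are words $\omega,\omega'$ of length $n$ such that the calendar contains both $\omega10\omega'$ and $\omega01\omega'$. Put

$$w=\omega10\omega'0^\infty,\qquad w'=\omega01\omega'0^\infty,$$

so that $N(w)-N(w')=(1-b)b^n$.

Let $x$ and $x'$ be the states at which the two factors begin. Optimality from these states and the first bound in (21) give

$$(\hat J_w-\hat J_{w'})(x')-Cb^{2n}\ \le\ F(1-b)b^n\ \le\ (\hat J_w-\hat J_{w'})(x)+Cb^{2n}.$$

By the second bound we may replace $x$ and $x'$ by $0$, with an error $C\rho^n$. So $F$ lies in an interval of length $C(a^n+b^n)$ determined by the balanced word $\omega10\omega'$. By (W3) there are $O(n^3)$ such intervals. Letting $n\to\infty$ proves that the dimension is zero.

**Part 2.** Let $c$ be strictly convex. Suppose that $F_k$ and $F_k'$ both tend to $F\in\mathcal F$, with $\alpha(F_k)>m/q>\alpha(F_k')$. By (19), some optimal plan from $I^*$ at $F_k$ has at least $m+1$ pulses in its first $q$ periods, and some optimal plan from $I^*$ at $F'_k$ has at most $m-1$. By closedness, subsequences converge to optimal plans from $I^*$ at $F$. These plans are regular, which contradicts (19).

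No such sequences can therefore exist. Since $\alpha$ is monotone, it has no jumps, and it cannot cross a rational level at a single point.

It remains to show that $\sup\alpha=1$. If $u_->0$, then $s=X$ and $\alpha=1$ for very negative $F$.

In general, (A3) gives $K^*>0$ and $\pi'(K^*)/(1-\rho)\in\partial c(\delta K^*)$. By concavity the constant plan solves the problem with calendar $1^\infty$ from $aK^*$. By (20),

$$\text{every solution with calendar }1^\infty\text{ has }K_t\to K^*\text{ and }u_t\to\delta K^*>0.\tag{22}$$

Now let $u_-=0$, and suppose $\sup\alpha<1$. As $F$ decreases to $-c(0)$, canonical plans from $I^*$ have rests at uniformly bounded intervals, by (19). A limit point is an optimal plan at $F=-c(0)$ with infinitely many rests. At that cost a rest is the same as a pulse of size zero, so this contradicts (22).

### A.8 Proof of Theorem 4

Suppose $\alpha(F)=1$. By Theorem 2 every optimal plan eventually pulses in every period, and $K_t\to K^*$ by (22). By closedness the calendar $1^\infty$ is optimal from $aK^*$. Comparing it with $1^n01^\infty$ gives $F\le L_n$ for all $n$, so $F\le F^*$.

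Conversely, let $F^\dagger=\inf\{F\in\mathcal F:\alpha(F)<1\}$, which is finite. By Theorem 3, $\alpha=1$ on $\mathcal F\cap(-\infty,F^\dagger]$. So it suffices to prove that $F^\dagger\ge F^*$.

As $F$ decreases to $F^\dagger$, the frequency $\alpha(F)<1$ tends to 1, and $s(F)$ stays above some $s_0\in(0,K^*)$. Fix $n$, and take $F$ so close to $F^\dagger$ that $(n+1)(1-\alpha)<1$. By (19), a canonical plan from $I^*$ has at most one rest in any $n+1$ consecutive periods. It has infinitely many rests, so it contains the factor $1^n01^n$. Optimality from the state at which this factor begins, together with (21), gives

$$Fb^n\ \ge\ (\hat J_{1^\infty}-\hat J_{1^n01^\infty})(aK^*)-C(\rho^n+b^{2n}).$$

We have $\hat J_w\le J_w$, with equality for $w=1^\infty$ at $aK^*$. Hence

$$F\ge L_n-C(a^n+b^n)\ge F^*-C(a^n+b^n).$$

Letting $F$ decrease to $F^\dagger$, and then $n\to\infty$, completes the proof.
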